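# Dynamic Tiering as a Coding Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-tier search engines that may move pages while queries arrive. A fetch costs one unit, and a query incurs a penalty unless all of its results are in a cache of size $C$. With one result per query, randomized algorithms are $O(\log C)$-competitive. We show that with many results no polylogarithmic ratio is possible. For all large $C$, every randomized algorithm with the same capacity as the offline optimum has ratio at least $(\log C)^{\Omega(\log\log C)}$. This holds for unit penalties and result sets of size at most $\exp(\sqrt{\log C})$, and it needs no complexity assumption. The hard query streams come from Reed–Muller codes. If the online cache is larger by a factor $1+\varepsilon$, with $\varepsilon\le 1/4$, the best ratio valid for all $C$ is $\Theta(1/\varepsilon)$, with or without randomization.

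## 1 Introduction

Caching is one of the best understood problems in online computation. Randomized algorithms are $O(\log C)$-competitive for a cache of size $C$ [10], and this remains true when pages have weights [4], sizes [1] or rejection penalties [9]. In all of these models a request concerns a single page.

Search engines work differently. A query returns a set of pages, and one page in a slow tier delays the whole answer. Leung, Quadrianto, Smola and Tsioutsiouliklis [12] formulated the resulting tiering problem for a fixed query log. They showed that the exact capacity constraint makes it NP-hard, and they solved its Lagrangian relaxation by parametric flow. In closing they raised the alternative of moving pages as queries arrive, and set it aside for operational reasons.

We ask what such a dynamic scheme could achieve. Since we allow unlimited computation, NP-hardness is no obstacle, and one might expect the familiar logarithmic ratio. Our main result rules out this ratio and every fixed power of it.

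The obstacle is the following. We construct a family of query distributions, called topics. Any large batch of topics, up to a superpolylogarithmic size, can be served well by one cache, chosen in hindsight by solving a linear system. Yet every fixed cache needs extensive changes to serve a random topic well. An online algorithm therefore pays afresh for each topic.

## 2 The Dynamic Tiering Problem

Let $X$ be a finite set of pages. The algorithm maintains a cache $S\subseteq X$, initially empty, and we call $T=X\setminus S$ the *back tier*. A query consists of a result set $A\subseteq X$ and a value $v>0$. On seeing it, the algorithm may evict pages for free and fetch pages at unit cost. It then pays $v$ if $A$ meets the back tier. This is the two-tier objective of [12], with a charge for movement.

The online cache holds at most $K$ pages. We compare it with the optimal offline cost $\mathrm{OPT}$ for capacity $C\le K$. An algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}+b$ on every fixed query sequence, where $b$ does not depend on the sequence. Logarithms are natural.

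### 2.1 Background

For ordinary paging the optimal deterministic ratio is $K/(K-C+1)$ [15]. Randomization reduces it to $\Theta(\log C)$ when $K=C$ [10], and to $O(\log(1/\varepsilon))$ when $K=(1+\varepsilon)C$ with small $\varepsilon$ [16].

Epstein et al. [9] treat single-page requests with arbitrary values. For $K=C$ they give ratios $O(\log C)$ with randomization and $O(C)$ without. If queries have at most $r$ results, charging each missing page separately gives ratio $O(r\log C)$. To our knowledge, the best previous randomized lower bound for our problem is the $\Omega(\log C)$ inherited from paging.

Requests for several pages also appear in other cost models. In file-bundle caching [14] one counts missed queries rather than fetched pages. In dependency-aware caching [8] a requested item needs all of its dependencies in the cache, and with bypassing the ratio obtained there is $O(\sqrt{C\log C})$. Fractional covering and packing constraints can be tracked with a logarithmic ratio, given constant slack in the packing constraints [5]. For the $k$-server problem, Bubeck, Coester and Rabani [7] proved the lower bound $\Omega(\log^2k)$.

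Our construction draws on two earlier ideas. Khot [11] proved hardness of densest subgraph using tests whose $k$ queries all land in some half of the positions with probability about $2^{1-k}$, or in every half with probability about $2^{-k}$. We use the same gap. Briët, Dvir and Gopi [6] connected locally decodable codes with the failure of uniform convergence for smooth functions, and Altman [2] obtained such a failure by interpolating polynomials through random points. We need tests with both features. We also need a way to amplify the gap that survives the removal of pages after the test is known.

### 2.2 Competitive Ratios

**Theorem 1** *For every sufficiently large $C$, no randomized online algorithm with capacity $K=C$ has competitive ratio below*
$$(\log C)^{(\log\log C)/200}.$$
*This holds even if all queries have value $1$ and at most $\exp(\sqrt{\log C})$ results.*

By the $O(r\log C)$ bound above, large result sets are necessary for such a statement. The next theorem determines the effect of spare capacity. Its proof is much simpler and introduces the method.

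**Theorem 2** *Let $0<\varepsilon\le1/4$ and $K=\lfloor(1+\varepsilon)C\rfloor$. There is a deterministic $2(1+1/\varepsilon)$-competitive algorithm for all $C$, all values and all result sets. For infinitely many $C$, no randomized algorithm has ratio below $1/(64\varepsilon)$, even for unit values and at most $1/(2\varepsilon)$ results per query.*

Proofs of the lemmas are collected in the Appendix.

### 2.3 Hardness

Both lower bounds have the same form. Let $|X|=n$. We fix a finite set of *topics*, each with a distribution over result sets. For a topic $t$ and a set $T\subseteq X$, write
$$\mathrm{miss}_t(T):=\Pr\{A\cap T\neq\emptyset\},$$
where $A$ is drawn from topic $t$. A *round* picks a uniformly random topic and issues $L$ independent queries from it, each of value $1$.

**Lemma 3** *Let $j,N,L$ be positive integers, with $j$ even, and let $\delta>0$. Assume the following.*

*(A) For any $N$ topics there is a set $T$ of $j$ pages with $L\cdot\mathrm{miss}_t(T)\le j/N$ for each of them.*

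*(B) For every set $T$ of $j/2$ pages there are subsets $E_t\subseteq T$, of average size at least $\delta j$ over the topics, such that*
$$L\cdot\mathrm{miss}_t(T')\ge|T'\cap E_t|\quad\text{for all }t\text{ and all }T'\subseteq X.$$

*Then no randomized algorithm with $K\le n-j/2$ has ratio below $\delta N/4$ against $C=n-j$. The same holds if both capacities are increased by any integer $s\ge0$, using $s$ extra pages and single-page queries of value $1$.*

We call the pages of $E_t$ *exposed*. Each costs one unit during the round, either because it is fetched or because of the misses it causes.

## 3 Spare Capacity

### 3.1 Online Algorithm

A query is missed whenever any one of its pages is missing. A deterministic algorithm may therefore charge the query's value to a missing page of its choice. Algorithm 1 combines this observation with the credits of [17] and the decrement rule of [13]. Every page has a credit $z_x\in[0,1]$, initially zero. At most $K$ credits are positive, and every cached page has positive credit.

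---
**Algorithm 1** Serving a query $(A,v)$

Set the budget $u\leftarrow v$. While $u>0$ and some page $x\in A$ is not cached:

- If $z_x>0$ or fewer than $K$ credits are positive, let $\Delta=\min(u,1-z_x)$. Add $\Delta$ to $z_x$, and fetch $x$ if $z_x=1$.
- Otherwise let $\Delta$ be the minimum of $u$ and the smallest positive credit. Subtract $\Delta$ from all positive credits, and evict the pages whose credit reaches zero.
- In either case set $u\leftarrow u-\Delta$.

---

**Lemma 4** *The cost of Algorithm 1 is at most $\frac{2(K+1)}{K+1-C}\,\mathrm{OPT}$.*

Since $K+1>(1+\varepsilon)C$, this gives the upper bound in Theorem 2.

### 3.2 Lines and Hyperplanes

Let $Q$ be a power of two and let $X=\mathbb F_Q^m$ with $m>Q$. A topic is a nonzero direction, and its queries are uniformly random affine lines in that direction. Any $Q$ directions lie in a common hyperplane, which is then a good back tier for all of them. The same fact explains why abelian Cayley graphs need many generators to expand [3].

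**Lemma 5** *This family satisfies (A) and (B) with $j=L=n/Q$, $N=Q$ and $\delta=1/4$.*

Choose $Q\in(1/(4\varepsilon),1/(2\varepsilon)]$. Then $(1+\varepsilon)(n-j)\le n-j/2$, and Lemma 3 gives ratio at least $Q/16\ge1/(64\varepsilon)$. This proves Theorem 2.

The number of topics served by one hyperplane is limited by the dimension $m\le\log_2 n$. To go beyond $\log C$, we replace linear functions by polynomials.

## 4 Exact Capacity

Throughout this section $d$ is a sufficiently large integer. Set
$$k=2d+2,\quad \gamma=2^{-k},\quad Q=2^{4k},\quad m=2^{8k},\quad N=2^{k^2},\quad \eta=\frac1{50k}.$$

### 4.1 Polynomial Tests

Let $F=\mathbb F_Q$, let $\mathrm{Tr}:F\to\mathbb F_2$ be the trace, and let $U=F^m\times F$. A topic is an element $t=(y_0,\lambda_0)\in U$. A *test* for $t$ is a random $k$-tuple of elements of $U$, generated in three steps.

1. Choose $w\in F^m$ uniformly, and choose distinct nonzero $a_1,\dots,a_k\in F$ uniformly. Put $y_i=y_0+a_iw$.
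2. Choose $(\lambda_1,\dots,\lambda_k)\in F^k$ uniformly subject to
$$\sum_{i=1}^k\lambda_iP(a_i)=\lambda_0P(0)\quad\text{for all }P\in F[a]\text{ of degree at most }d.\tag{1}$$
3. Output $((y_i,\lambda_i))_{i\le k}$.

By interpolation, any $d+1$ of the $\lambda_i$ are determined by the others, which can be chosen freely. Hence, for every fixed topic, each entry of the test is uniform on $U$.

For $R\subseteq U$, let $\mathrm{avoid}_t(R)$ be the probability that no entry of the test lies in $R$. The next two lemmas compare a set chosen in hindsight with a set chosen in advance.

**Lemma 6** *For any $N$ topics there is a set $R\subseteq U$ with $|R|\ge(1-d/Q)|U|/2$ such that $\mathrm{avoid}_t(R)\ge2\gamma$ for each of them.*

**Lemma 7** *If $|R|\ge(1-\eta)|U|/2$, then $\mathbf E_t\,\mathrm{avoid}_t(R)\le1.1\gamma$ for a uniformly random topic $t$.*

The gap is only of order $\gamma$, so we must amplify it. This will cost a factor $2^{O(k)}$ in $\log n$, while $N$ is as large as $2^{k^2}$.

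### 4.2 Pages and Queries

Define
$$\theta=\eta^2,\quad B=\frac k\theta,\quad h=\frac{2k^2}\gamma,\quad p=\frac1{100hB^2},\quad W=\frac hp,\quad M=\frac{4W}\eta.$$
Both $W$ and $M$ are integers, and $M=O(k^{11}4^k)\le2^{3k}$. We will use the identities
$$\gamma pW=2k^2,\qquad p^2B^2W=1/100.\tag{2}$$

The pages are the strings $X=U^M$. With $n=|X|$, put
$$j=2^{-M-1}n,\qquad L=\lceil3je^{3k^2}\rceil,\qquad r=2^{M+2}(kM/\theta)^M.$$

A query from topic $t$ is generated as follows.

1. Take $W$ *slots*. Each is independently *active* with probability $p$, and every active slot receives an independent test for $t$.
2. Let $H$ be the set of pages that contain, as a subsequence, one entry from each active test, in the order of the slots.
3. The result set consists of $r$ independent uniform samples from $H$.

If the back tier lies in $R^M$, a query can miss only when all of its active tests meet $R$. This gives the offline solution.

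**Lemma 8** *These topics satisfy condition (A).*

### 4.3 Wide Prefixes

The online back tier need not be a product set. We show that it still branches widely at many places.

Fix $T\subseteq U^M$ with $|T|=j/2$, and let $\mathbf x$ be uniform on $T$. For a proper prefix $\sigma$ of a page of $T$, let $\nu_\sigma$ be the conditional law of the next symbol of $\mathbf x$. Define
$$R_\sigma:=\{u\in U:\nu_\sigma(u)\ge\theta/|U|\}.$$
We call $\sigma$ *wide* if $|R_\sigma|\ge(1-\eta)|U|/2$. We call a page of $T$ *rich* if at least $W$ of its proper prefixes are wide.

**Lemma 9** *The page $\mathbf x$ is rich with probability at least $9/10$.*

### 4.4 Exposing Pages

We now look for a page of $T$ inside $H$. We build it symbol by symbol and use one slot at each of its first $W$ wide prefixes. For an active slot we take the next symbol from the test. At all other steps we follow $\nu_\sigma$.

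Active slots are rare, so they disturb the law of the page only slightly. The resulting misses are therefore spread over a constant fraction of $T$ on average. Fetching a few pages cannot remove them.

**Lemma 10** *These topics satisfy condition (B) with $\delta=1/16$.*

### 4.5 Proof of Theorem 1

Write $C_d=n-j$ for the capacity associated with degree $d$. Since $\log n=M(m+1)\log Q$, we have
$$2^{8k}\le\log C_d\le2^{12k}.$$
Given a large $C$, take the largest $d$ with $C_d\le C$. Then $\log\log C\le12(k+2)\log2\le9k$.

Apply Lemma 3 with $s=C-C_d$, using Lemmas 8 and 10. The competitive ratio is at least
$$N/64=2^{k^2-6}\ge\exp\big((9k)^2/200\big)\ge(\log C)^{(\log\log C)/200}.$$
Finally, $\log r=O(kM)\le2^{4k}\le\sqrt{\log C}$, which bounds the result sets. ∎

## 5 Discussion

Interactions between the results of a query change the online theory of caching. At exact capacity they exclude every polylogarithmic ratio. With a small fixed fraction of spare capacity the ratio is constant, but its worst case over $C$ is linear in $1/\varepsilon$, and randomization gains only a constant factor. Both lower bounds carry over to systems with more tiers, which contain two tiers as a special case.

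The difficulty comes from integrality. In the instance of Section 4, a fractional solution can keep a share $j/n$ of every page in the back tier. It never moves, and it pays only $j/n$ per query under the linear relaxation of [12]. This complements their observation that the relaxation cannot realize every capacity: online, even unlimited computation does not bridge the gap.

Theorem 1 is asymptotic and its bound is subpolynomial. We have no matching upper bound, and we do not know whether the ratio at exact capacity is $C^{\Omega(1)}$. Our amplification costs a factor exponential in the size of a test. Improving the bound by this route calls for smaller tests that can serve as many topics, which is close to the problem of constructing shorter locally correctable codes.

## A Proofs

### A.1 Proof of Lemma 3

Issue independent rounds, and open each round with one single-page query for each of the $s$ extra pages. Divide the rounds into epochs of $N$.

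*Offline cost.* In each epoch, use the back tier that (A) provides for its topics. Changing the back tier needs at most $j$ fetches, and the expected penalty is at most $N\cdot j/N$. Apart from the initial loading, an epoch costs at most $2j$ in expectation.

*Online cost.* Condition on the history before a round, and let $\Gamma$ be the cost of the round. The back tier has at least $j/2$ pages, of which $b$, say, are extra. Before the topic is drawn, choose $T\subseteq X$ with $|T|=j/2$ such that all but at most $b$ of its pages are in the back tier.

Let $A_i$ be the $i$-th query from the topic. Let $T_i$ be the part of the back tier in $X$ just before $A_i$ arrives. Each of the $b$ extra pages costs at least one unit during the opening queries. All but at most $b$ pages of $T\setminus T_i$ have been fetched. Hence
$$\Gamma\ge|T\setminus T_i|\quad\text{for every }i.$$
If $A_i$ meets $T_i$, the algorithm either fetches a page or pays the penalty. Given the topic, $A_i$ is independent of $T_i$. Hence
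$$\mathbf E\,\Gamma\ge\sum_{i=1}^L\mathbf E\,\mathrm{miss}_t(T_i).$$
Average the first bound over $i$, add the second, and apply (B):
$$2\,\mathbf E\,\Gamma\ge\frac1L\sum_{i=1}^L\mathbf E\big[\,|T\setminus T_i|+|T_i\cap E_t|\,\big]\ge\mathbf E|E_t|\ge\delta j.$$

An epoch thus costs the algorithm at least $\delta Nj/2$ in expectation. The query sequence is independent of the algorithm's coins. Letting the number of epochs grow gives $\rho\ge\delta N/4$. ∎

### A.2 Proof of Lemma 4

Each iteration exhausts the budget, fetches a page, or frees a credit position. In the last case the next iteration takes the first branch. A page needs a full unit of added credit between an eviction and its next fetch, so the loop terminates.

Let $V$ be the total budget spent, and let $\Lambda$ be the part spent in the second branch. Credits are nonnegative, so $V-\Lambda\ge K\Lambda$. Fetches cost at most $V$. Penalties also cost at most $V$, since a missed query has spent its entire budget.

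Let $S^*$ be the offline cache, which moves first, and let $\Psi=\sum_{x\in S^*}(1-z_x)\ge0$. Initially $\Psi=0$. An offline fetch increases $\Psi$ by at most one, and an offline eviction does not increase it. For the iterations of a query there are two cases.

- If $A\not\subseteq S^*$, the budget spent is at most the offline penalty. Only the second branch increases $\Psi$, by at most $C\Delta$.
- If $A\subseteq S^*$, the first branch decreases $\Psi$ by $\Delta$. The second increases it by at most $(C-1)\Delta$, since $x\in S^*$ has zero credit.

Summing gives $V\le\mathrm{OPT}+C\Lambda\le\mathrm{OPT}+CV/(K+1)$. The algorithm pays at most $2V$, and the bound follows. ∎

### A.3 Proof of Lemma 5

Any $Q<m$ directions lie in a linear hyperplane $T$, which has $j$ points. A random line in one of these directions meets $T$ with probability $1/Q$. This is (A).

For (B), let $E_t$ consist of the points of $T$ whose line in direction $t$ contains no other point of $T$. Two given points share such a line with probability $(Q-1)/(n-1)\le1/j$. Since $|T|=j/2$, each point of $T$ is in $E_t$ with probability at least $1/2$. There are $j=L$ lines in direction $t$. So $L\cdot\mathrm{miss}_t(T')$ counts the lines that meet $T'$, and this is at least $|T'\cap E_t|$. ∎

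### A.4 Proof of Lemma 6

Write $\chi(z)=(-1)^{\mathrm{Tr}(z)}$. Fix $a_1,\dots,a_k$. The solutions of (1) form a coset of the dual of a Reed–Solomon code. Therefore, for $\xi\in F^k$,
$$\mathbf E_\lambda\,\chi\Big(\sum_i\lambda_i\xi_i\Big)=\begin{cases}\chi(\lambda_0P(0))&\text{if }\xi=(P(a_i))_i\text{ with }\deg P\le d,\\0&\text{otherwise.}\end{cases}\tag{3}$$

The polynomials of total degree at most $d$ in $m$ variables form a space of dimension $\binom{m+d}d\ge(m/d)^d>N$. Hence some nonzero polynomial $c$ in this space vanishes at the points $y_0$ of all $N$ topics. Put
$$R=\{(y,\lambda):\mathrm{Tr}(\lambda c(y))=1\}.$$
By the Schwartz–Zippel lemma, $c$ vanishes on at most a fraction $d/Q$ of $F^m$. This gives the bound on $|R|$.

Fix one of the topics, together with $w$ and the $a_i$. Let $P_c(a)=c(y_0+aw)$, so that $P_c(0)=0$. The probability that the test avoids $R$ is
$$\mathbf E_\lambda\prod_{i=1}^k\frac{1+\chi(\lambda_iP_c(a_i))}2=\gamma\sum_{I\subseteq\{1,\dots,k\}}\mathbf E_\lambda\,\chi\Big(\sum_{i\in I}\lambda_iP_c(a_i)\Big).$$
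By (3), the term for $I$ vanishes unless some $P$ of degree at most $d$ agrees with $P_c$ at the $a_i$ with $i\in I$ and is zero at the others. In that case $P(P-P_c)$ has $k>2d$ roots, so $P=0$ or $P=P_c$. Then $P(0)=0$ and the term equals one.

All terms are thus nonnegative. Those for $I=\emptyset$ and $I=\{1,\dots,k\}$ equal one, so the probability is at least $2\gamma$. ∎

### A.5 Proof of Lemma 7

Let $g$ be the indicator of $U\setminus R$, and let $\zeta\le(1+\eta)/2$ be its mean. Expand
$$g(y,\lambda)=\sum_{\xi\in F}\hat g(y,\xi)\chi(\lambda\xi).$$
By Parseval's identity, $\sum_\xi\hat g(y,\xi)^2\le1$ for every $y$.

Since $y_0$ is uniform, we may generate the points in another way. Choose $y,w\in F^m$ uniformly and distinct $a_0,\dots,a_k\in F$ uniformly, and put $y_i=y+a_iw$ for $0\le i\le k$. The condition (1) then has $P(a_0)$ in place of $P(0)$. Apply (3) and average over the uniform $\lambda_0$ to obtain
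$$\mathbf E_t\,\mathrm{avoid}_t(R)=\mathbf E\sum_{\substack{\deg P\le d\\P(a_0)=0}}\ \prod_{i=1}^k\hat g(y_i,P(a_i)).\tag{4}$$

*Nonzero polynomials.* Condition on $y,w,a_1,\dots,a_k$. The products in (4) do not depend on $a_0$. A fixed nonzero $P$ vanishes at $a_0$ with probability at most $d/(Q-k)$.

Split the $k$ factors into two groups of $d+1$. Evaluation at either group of points is a bijection from polynomials of degree at most $d$ onto $F^{d+1}$. Cauchy–Schwarz and Parseval therefore give
$$\sum_{\deg P\le d}\ \prod_{i=1}^k|\hat g(y_i,P(a_i))|\le1.$$
So the nonzero polynomials contribute at most $d/(Q-k)$.

*The zero polynomial.* Its contribution is $\mathbf E\prod_i\hat g(y_i,0)$, where $\hat g(\cdot,0)$ takes values in $[0,1]$ and has mean $\zeta$. Making $a_1,\dots,a_k$ independent changes this by at most $k^2/Q$. It then becomes $\mathbf E\,Z^k$, where
$$Z=\frac1Q\sum_{a\in F}\hat g(y+aw,0).$$
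The points $y+aw$ are uniform and pairwise independent, so $\mathbf E|Z-\zeta|\le Q^{-1/2}$. Hence $\mathbf E\,Z^k\le\zeta^k+kQ^{-1/2}$.

Since $Q^{-1/2}=\gamma^2$, the total is at most
$$\gamma(1+\eta)^k+3k\gamma^2\le\gamma(e^{1/50}+3k\gamma)\le1.1\gamma.\qquad∎$$

### A.6 Proof of Lemma 8

Take $R$ from Lemma 6. Since $dM/Q\le1/2$,
$$|R^M|\ge2^{-M}(1-d/Q)^Mn\ge j.$$
Let $T$ consist of any $j$ pages of $R^M$. If $H$ meets $T$, every active test meets $R$. For each of the $N$ topics, (2) therefore gives
$$\mathrm{miss}_t(T)\le(1-2p\gamma)^W\le e^{-4k^2}.$$
It follows that $L\cdot\mathrm{miss}_t(T)\le4je^{-k^2}\le j/N$. ∎

### A.7 Proof of Lemma 9

Define a probability distribution $\pi$ on $U^M$ one symbol at a time.

- After a wide prefix, or a prefix of no page in $T$, choose the next symbol uniformly from $U$.
- After any other prefix $\sigma$, choose it uniformly from $R_\sigma$ with probability $1-\theta$, and uniformly from $U$ otherwise. The set $R_\sigma$ is nonempty because $\theta<1$.

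Let $\omega$ be the number of wide proper prefixes of $\mathbf x$. Let $b$ be the number of its other proper prefixes $\sigma$ whose next symbol is outside $R_\sigma$. In $\pi(\mathbf x)$, steps of the first kind contribute $1/|U|$, and steps of the second kind contribute at least $\theta/|U|$. Every remaining step contributes at least
$$\frac{1-\theta}{|R_\sigma|}\ge\frac{2(1-\eta^2)}{(1-\eta)|U|}=\frac{2(1+\eta)}{|U|}.$$
Using $|T|=2^{-M-2}|U|^M$ and $2(1+\eta)\le e$, we get
$$|T|\,\pi(\mathbf x)\ge\tfrac14(1+\eta)^Me^{-\omega}(\theta/e)^b.\tag{5}$$

The left side has expectation $\pi(T)\le1$. Also $\mathbf E\,b\le\theta M$, because $\nu_\sigma(U\setminus R_\sigma)\le\theta$. By Markov's inequality, with probability at least $9/10$ both $|T|\pi(\mathbf x)\le20$ and $b\le20\theta M$. On this event (5) yields
$$\omega\ge M\log(1+\eta)-20\eta^2M\log(e/\eta^2)-\log80\ge\eta M/4=W,$$
where the last inequality holds for large $d$. ∎

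### A.8 Proof of Lemma 10

Fix $T$ as in Section 4.3. For a topic $t$, draw the slots and tests of a query, and generate a page by the following procedure.

Suppose the current prefix $\sigma$ is the $\ell$-th wide prefix encountered, with $\ell\le W$, and slot $\ell$ is active. Then append the first entry of its test that lies in $R_\sigma$, and abort if there is none. In every other case append a symbol drawn from $\nu_\sigma$.

Any output belongs to $T$. A rich output has used all the slots, so it also belongs to $H$. Let $\Omega_t(x)$ be the probability that the output is $x$, taken over the slots, the tests and the procedure.

*Step 1: outputs cause misses.* Condition on the slots and tests, and let $a\le W$ be the number of active slots. Then
$$|H|\le(kM)^a|U|^{M-a}.$$
Let $x$ be a rich page that can be output. The product of the conditional probabilities $\nu_\sigma$ along $x$ is $1/|T|$. The procedure omits $a$ of these factors, and each omitted factor is at least $\theta/|U|$. So the conditional probability of outputting $x$ is at most
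$$\frac1{|T|}\Big(\frac{|U|}\theta\Big)^a\le\frac{2^{M+2}(kM/\theta)^a}{|H|}\le\frac r{|H|}.$$
For any $T'\subseteq X$, the conditional probability of a rich output in $T'$ is thus at most $\min(1,r|T'\cap H|/|H|)$. The $r$ samples from $H$ meet $T'$ with at least half this probability. Removing the conditioning gives
$$\mathrm{miss}_t(T')\ge\frac12\sum_{x\in T'\text{ rich}}\Omega_t(x).\tag{6}$$

*Step 2: the law of the output.* For a wide prefix $\sigma$, let $\mu_{t,\sigma}(u)$ be the probability that $u$ is the first entry in $R_\sigma$ of a test for $t$. This measure is supported on $R_\sigma$ and has total mass $1-\mathrm{avoid}_t(R_\sigma)$. Each entry of a test is uniform, so
$$\mu_{t,\sigma}(u)\le k/|U|\le B\,\nu_\sigma(u)\quad\text{for }u\in R_\sigma.$$

Let $\sigma_\ell$ be the $\ell$-th wide proper prefix of $x\in T$, and let $u_\ell$ be the symbol that follows it. Put
$$\xi_\ell=\frac{\mu_{t,\sigma_\ell}(u_\ell)}{\nu_{\sigma_\ell}(u_\ell)}\in[0,B],\qquad\alpha_\ell=\mathrm{avoid}_t(R_{\sigma_\ell}).$$
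If there is no such prefix, put $\xi_\ell=1$ and $\alpha_\ell=0$. The slots are independent, so the procedure appends $u_\ell$ to $\sigma_\ell$ with probability $(1-p)\nu_{\sigma_\ell}(u_\ell)+p\mu_{t,\sigma_\ell}(u_\ell)$. Therefore
$$|T|\,\Omega_t(x)=\prod_{\ell=1}^W\big(1+p(\xi_\ell-1)\big).$$
Use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with (2). This gives
$$\log\big(|T|\,\Omega_t(x)\big)\ge pY-p\sum_{\ell=1}^W\alpha_\ell-\frac1{100},\qquad Y:=\sum_{\ell=1}^W(\xi_\ell-1+\alpha_\ell).\tag{7}$$

*Step 3: many pages are likely outputs.* Now take $x=\mathbf x$ uniform on $T$, and take $t$ uniform and independent of $\mathbf x$. We exclude three events.

- The page $\mathbf x$ is not rich. By Lemma 9 this has probability at most $1/10$.
- We have $pY<-1$. Fix $t$ and reveal $\mathbf x$ one symbol at a time. Given $\sigma_\ell$, the mean of $\xi_\ell$ is $1-\alpha_\ell$. So $Y$ is a sum of $W$ martingale differences, each of conditional variance at most $B^2$. By Chebyshev's inequality and (2), the event has probability at most $1/100$.
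- We have $\sum_\ell\alpha_\ell>1.5\gamma W$. The sets $R_{\sigma_\ell}$ depend only on $T$ and $\mathbf x$, so Lemma 7 gives $\mathbf E\sum_\ell\alpha_\ell\le1.1\gamma W$. By Markov's inequality the event has probability at most $11/15$.

With probability at least $1/8$, none of them occurs. In that case (2) and (7) give
$$|T|\,\Omega_t(\mathbf x)\ge e^{-3k^2-1.01}\ge\tfrac13e^{-3k^2}.$$

Let $E_t$ be the set of rich pages $x$ with $\Omega_t(x)\ge e^{-3k^2}/(3|T|)$. Its average size is at least $|T|/8=j/16$. Since $L\ge3je^{3k^2}=6|T|e^{3k^2}$, inequality (6) gives
$$L\cdot\mathrm{miss}_t(T')\ge|T'\cap E_t|$$
for every $T'\subseteq X$. This is condition (B). ∎
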